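# On minimax levels of Legendre quadratic functions over asymptotically linear sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank-Wolfe type theorems assert that the lowest level of a quadratic function on a convex set is attained. In this paper, we ask the same question about the higher minimax levels, such as mountain pass levels. We assume that the quadratic part is a Legendre form on a Hilbert space, and that the closed convex constraint set is asymptotically linear with respect to the recession directions on which this form vanishes. We prove that every finite minimax level is then attained at a Karush-Kuhn-Tucker point. The function need not be bounded from below, and the Palais-Smale condition may fail. In finite dimensions we prove a converse: a closed convex set is asymptotically linear if and only if this minimax principle holds on all its products with compact convex sets. An example shows that the mountain pass theorem can fail on a set on which the Frank-Wolfe theorem holds.

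**Keywords:** Quadratic program, Legendre form, asymptotically linear set, deformation theorem, mountain pass, KKT point

## 1. Introduction

Let $H$ be a real Hilbert space, $Q:H\to H$ a bounded self-adjoint operator, $c\in H$, and $\Delta\subset H$ a nonempty closed convex set. We study the problem

$$\begin{cases}\min\ f(x):=\frac12\langle Qx,x\rangle+\langle c,x\rangle\\ \text{s.t.}\quad x\in\Delta .\end{cases}\tag{QP}$$

A point $x\in\Delta$ is a *Karush-Kuhn-Tucker (KKT) point* if $\langle Qx+c,z-x\rangle\ge0$ for all $z\in\Delta$. The number $f(x)$ is then a *KKT value*. We write $0^+\Delta$ for the recession cone of $\Delta$, and put

$$q(x)=\langle Qx,x\rangle,\qquad K=\{v\in0^+\Delta: q(v)=0\},\qquad S_\alpha=\{x\in\Delta:f(x)\le\alpha\}.$$

The existence theory for (QP) began in 1956.

**Theorem 1.1** (Frank and Wolfe [1])

*If $\Delta\subset\mathbb R^n$ is a polyhedron and $f$ is bounded from below on $\Delta$, then (QP) has a solution.*

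A subset of $\mathbb R^n$ on which this conclusion holds for every quadratic function is called a *Frank-Wolfe set*. Luo and Zhang [2] showed that one convex quadratic constraint may be added to the polyhedron. Lee, Li and Pham [3] recently extended this to one convex polynomial constraint. In the next result, sufficiency is due to Kummer [4] and necessity to Martínez-Legaz, Noll and Sosa [5].

**Theorem 1.2** (see [5, Theorem 2])

*Let $\Delta\subset\mathbb R^n$ be the sum of a compact convex set and a closed convex cone. Then $\Delta$ is a Frank-Wolfe set if and only if this cone is polyhedral.*

Another approach uses the asymptotically linear, or retractive, sets of Auslender and Teboulle [6] and of Bertsekas and Tseng [7]. Nghi [8] introduced a version relative to a cone. In Hilbert spaces, existence theorems for Legendre forms were given by Bonnans and Shapiro [9] for linear constraints, and by Dong and Tam [10] for convex quadratic constraints satisfying their Condition (A). In 2024, these two lines were combined as follows.

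**Theorem 1.3** (Tran, Nguyen and Le [11, Theorem 3.1])

*If $q$ is a Legendre form, $\Delta$ is asymptotically linear with respect to $K$, and $\inf_\Delta f>-\infty$, then (QP) has a solution.*

The infimum is the level at which the sets $S_\alpha$ become nonempty. For a nonconvex $f$, their topology may change again at higher levels, for instance when two components merge. It is natural to ask whether the hypotheses of Theorem 1.3 force KKT points at these levels too.

The mountain pass theorem of Ambrosetti and Rabinowitz [12], and its versions on convex sets [13], [14], rely on the Palais-Smale condition. A common substitute is the weaker condition of Cerami [15], [16]. For a polyhedron in $\mathbb R^n$ on which $f$ has a KKT point, the error bound of Luo and Tseng [17] can be used instead. None of these is available under the hypotheses of Theorem 1.3, since a Cerami sequence can occur at a level which is not a KKT value (Example 3.1). General mountain pass theorems without compactness either impose a boundary condition, as in Schechter [18], or allow the level to be a tangency value at infinity, as in Dinh and Pham [19].

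Our aim is to answer the question affirmatively, without assuming that $f$ is bounded from below. Under the other two hypotheses of Theorem 1.3, we prove a deformation theorem (Theorem 3.1) and a minimax principle (Theorem 3.2). Theorem 1.3 is the case of the lowest level. In $\mathbb R^n$, we show that asymptotic linearity is also necessary for the minimax principle to hold on all products with compact convex sets (Theorem 3.3). We know of no earlier result of this kind for asymptotically linear sets.

Our proofs use the least-norm argument of [10], [11] and a pseudo-gradient flow with Cerami's weight, as in [15], [16]. The new step is Lemma 3.1: a Cerami sequence can escape to infinity only in a direction along which $f$ is nondecreasing on the whole of $\Delta$.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We put $\ell_v(x)=\langle\nabla f(x),v\rangle=\langle Qx+c,v\rangle$.

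**Definition 2.1** (see [9], [20])

The form $q$ is a *Legendre form* if it is weakly lower semicontinuous, and $u^k\rightharpoonup u$ together with $q(u^k)\to q(u)$ implies $u^k\to u$.

In finite dimensions every quadratic form has this property.

**Lemma 2.1**

*Let $q$ be a Legendre form.*

*(a) If $u^k\rightharpoonup u$ and $\limsup q(u^k)\le q(u)$, then $u^k\to u$.*

*(b) There is an integer $\nu$ such that every subspace on which $q$ vanishes has dimension at most $\nu$.*

*Proof.* Part (a) follows from the definition. Suppose that every closed subspace of finite codimension contains a unit vector with $q\le0$. We can then choose an orthonormal sequence $u^k$ with $q(u^k)\le 0$. It converges weakly to $0$, contrary to (a). Hence $q$ is positive on the nonzero vectors of a subspace of some finite codimension $\nu$, which gives (b). ∎

We use the standard fact that if $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v$, then $v\in0^+\Delta$.

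**Definition 2.2** (see [8], [11])

The set $\Delta$ is *asymptotically linear with respect to* a cone $C\subset0^+\Delta$ if the following holds. Whenever $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v\in C$, there is $\delta>0$ such that $x^k-tv\in\Delta$ for all $t\in(0,\delta)$ and all large $k$. If this holds for $C=0^+\Delta$, then $\Delta$ is *asymptotically linear*.

**Remark 2.1**

Polyhedra are asymptotically linear, because each defining inequality is either unaffected by $v$ or has slack tending to infinity. Sets given by convex quadratic constraints satisfying Condition (A) of [10] are asymptotically linear with respect to $K$ [11, Lemma 2.3].

A vector $d$ is a *feasible direction* at $x\in\Delta$ if $x+td\in\Delta$ for some $t>0$. The tangent cone $T(x)$ is the closure of the set of feasible directions.

**Lemma 2.2**

*Let $\Delta$ be asymptotically linear with respect to $K$, and let $v\in K$ be a unit vector.*

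*(a) There is $r\ge2$ such that $-v$ is a feasible direction at every point of*

$$U_v=\Big\{x\in\Delta:\ \|x\|>r,\ \big\|x/\|x\|-v\big\|<1/r\Big\}.$$

*(b) If $y^k\in\Delta$, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to v$, then there are numbers $s_k$ with $y^k-s_kv\in\Delta$ and $s_k/\|y^k\|\to1$.*

*Proof.* If (a) failed for $r=2,3,\dots$, we would obtain a sequence violating Definition 2.2.

For (b), let $s_k$ be the largest $s\in[0,\|y^k\|]$ with $y^k-sv\in\Delta$. Suppose that $s_k\le(1-\varepsilon)\|y^k\|$ along a subsequence, for some $\varepsilon>0$. Then the points

$$y^k-s_kv=(\|y^k\|-s_k)v+o(\|y^k\|)$$

eventually lie in $U_v$. This contradicts the maximality of $s_k$. ∎

We measure the failure of the KKT condition at $x\in\Delta$ by

$$m(x)=\min\{\|e\|:\ \langle\nabla f(x)-e,z-x\rangle\ge0\ \ \forall z\in\Delta\}.$$

Moreau's decomposition of $-\nabla f(x)$ with respect to $T(x)$ and its polar cone gives

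$$m(x)=\sup\{-\langle\nabla f(x),d\rangle:\ d\in T(x),\ \|d\|\le1\}.\tag{1}$$

A *Cerami sequence at level $\beta$* is a sequence in $\Delta$ with $f(x^k)\to\beta$ and $(1+\|x^k\|)m(x^k)\to0$.

**Lemma 2.3**

*Let $q$ be a Legendre form. Every bounded sequence $x^k\in\Delta$ with $m(x^k)\to0$ has a subsequence converging strongly to a KKT point.*

*Proof.* We may assume that $x^k\rightharpoonup\bar x\in\Delta$. Choose $e^k\to0$ with $\langle\nabla f(x^k)-e^k,z-x^k\rangle\ge0$ for all $z\in\Delta$. Taking $z=\bar x$, we get

$$q(x^k)\le\langle Qx^k,\bar x\rangle+\langle c-e^k,\bar x-x^k\rangle\to q(\bar x).$$

By Lemma 2.1(a), $x^k\to\bar x$. Passing to the limit for each fixed $z$ shows that $\bar x$ is a KKT point. ∎

**Definition 2.3**

A *descent deformation* is a continuous map $\eta:[0,1]\times\Delta\to\Delta$ such that $\eta(0,x)=x$ and $s\mapsto f(\eta(s,x))$ is nonincreasing for every $x$.

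A real number $\beta$ is a *minimax level* of $f$ on $\Delta$ if there are a number $\alpha<\beta$ and a family $\mathcal F$ of nonempty subsets of $\Delta$ such that

(i) $\beta=\inf_{A\in\mathcal F}\sup_{x\in A}f(x)$;

(ii) $\eta(1,A)\in\mathcal F$ whenever $A\in\mathcal F$ and $\eta$ is a descent deformation fixing every point of $S_\alpha$.

The members of $\mathcal F$ need not be compact. The family of singletons gives $\inf_\Delta f$, when this is finite. The paths joining two points give the mountain pass level, when it exceeds the values at both endpoints. The supports of the cycles in a nonzero homology class of $(\Delta,S_\alpha)$ give a homological minimax level, when it exceeds $\alpha$.

## 3. Main results

The first theorem says that the sublevel sets change their homotopy type only at KKT values. Moreover, below any fixed level, only the KKT points in a fixed ball matter.

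**Theorem 3.1**

*Let $q$ be a Legendre form and let $\Delta$ be asymptotically linear with respect to $K$. For every $M\in\mathbb R$ there is $\rho=\rho(M)>0$ with the following property.*

*Let $a\le b<M$, and suppose that no KKT point $x$ with $\|x\|\le\rho$ satisfies $a\le f(x)\le b$. Then, for every sufficiently small $\varepsilon>0$, there is a descent deformation $\eta$ which fixes every point of $S_{a-2\varepsilon}$ and satisfies*

$$\eta(1,S_{b+\varepsilon})\subset S_{a-\varepsilon}.$$

*In particular, the inclusion $S_a\subset S_b$ is a homotopy equivalence.*

The proof rests on the following lemma.

**Lemma 3.1**

*Under the hypotheses of Theorem 3.1, let $x^k\in S_M$ satisfy $\|x^k\|\to\infty$ and $\|x^k\|\,m(x^k)\le1$. Then, along a subsequence, $x^k/\|x^k\|$ converges strongly to a vector $v\in K$ such that*

$$\ell_v(x)\ge0\quad\text{for all }x\in\Delta.$$

*Proof.* Choose $e^k$ with $\|e^k\|\le1/\|x^k\|$ such that $u^k=\nabla f(x^k)-e^k$ satisfies

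$$\langle u^k,x-x^k\rangle\ge0\quad\forall x\in\Delta.\tag{2}$$

An *expansion of length $j\ge1$* is a representation, valid along a subsequence,

$$x^k=y^k+z^k,\qquad y^k\in\Delta,\qquad z^k=\sum_{i=1}^jt_i^kv_i,$$

in which $v_1,\dots,v_j$ are linearly independent unit vectors of $K$, all $t_i^k$ are positive, and

$$\frac{t_{i+1}^k}{t_i^k}\to0\quad(1\le i<j),\qquad\frac{1+\|y^k\|}{t_j^k}\to0.\tag{3}$$

The expansion of length $0$ is $y^k=x^k$, $z^k=0$.

*Step 1: properties of an expansion.* Each $v_i$ is a recession direction. Hence $\Delta$ contains the points $x^k\pm t_i^kv_i$, and also $x+z^k$ for every $x\in\Delta$. By (2),

$$\langle u^k,v_i\rangle=0,\qquad\langle u^k,x-y^k\rangle\ge0\quad\forall x\in\Delta.\tag{4}$$

The equality in (4) reads

$$\sum_{l=1}^jt_l^k\langle Qv_l,v_i\rangle+\ell_{v_i}(y^k)=\langle e^k,v_i\rangle.$$

Divide successively by $t_1^k,\dots,t_j^k$ and use (3). This gives

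$$\langle Qv_l,v_i\rangle=0\ \text{ for all }i,l,\qquad\ell_{v_i}(y^k)=\langle e^k,v_i\rangle\to0.\tag{5}$$

Thus $q$ vanishes on the span of the $v_i$, and $j\le\nu$ by Lemma 2.1(b). It also follows from (5) that

$$f(x^k)=f(y^k)+\langle e^k,z^k\rangle.$$

Since $\|z^k\|=O(\|x^k\|)$, the sequence $f(y^k)$ is bounded from above.

*Step 2: there is an expansion with bounded $y^k$.* Take an expansion of maximal length $j$. Replace $y^k$ by the element of least norm of the nonempty closed convex set

$$D_k=\Delta\cap\Big\{x^k-\sum_{i=1}^jt_iv_i:\ t_i\ge0\Big\}.$$

This does not increase $\|y^k\|$. If $j\geq1$, linear independence shows that each coefficient changes by $o(t_j^k)$. So we still have an expansion for large $k$, and Step 1 applies to it.

Suppose that $y^k$ is unbounded. Passing to a subsequence, let $\|y^k\|\to\infty$ and $w^k=y^k/\|y^k\|\rightharpoonup w\in0^+\Delta$. Dividing the second relation in (5) by $\|y^k\|$ gives $\langle Qv_i,w\rangle=0$ for all $i$. Hence (2), with $x=x^k+w$, yields

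$$0\le\langle u^k,w\rangle=\langle Qy^k+c-e^k,w\rangle.$$

Dividing by $\|y^k\|$, we obtain $q(w)\ge0$. On the other hand, $\limsup q(w^k)\le0$, because $f(y^k)$ is bounded from above. By Lemma 2.1(a), $w^k\to w$. Therefore $\|w\|=1$, $q(w)=0$ and $w\in K$.

For large $k$, the vector $-w$ is a feasible direction at $y^k$ by Lemma 2.2(a), and $\langle y^k,w\rangle>0$. If $w$ were in the span of the $v_i$, then $y^k-sw$ would belong to $D_k$ for small $s>0$, since all $t_i^k$ are positive. Its norm would be smaller than $\|y^k\|$, which is impossible. So $v_1,\dots,v_j,w$ are linearly independent.

By Lemma 2.2(b), there are $s_k$ with $y^k-s_kw\in\Delta$ and $s_k/\|y^k\|\to1$. We have $1+\|y^k-s_kw\|=o(s_k)$, and $s_k=o(t_j^k)$ if $j\ge1$. Thus

$$x^k=(y^k-s_kw)+z^k+s_kw$$

is an expansion of length $j+1$. This contradiction shows that $y^k$ is bounded.

*Step 3: the leading direction.* Since $y^k$ is bounded and $\|x^k\|\to\infty$, we have $j\ge1$. Put $v=v_1$. By (3), $x^k/t_1^k\to v$ and $u^k/t_1^k\to Qv$ strongly. In particular, $x^k/\|x^k\|\to v$. For each $x\in\Delta$, (4) and the boundedness of $y^k$ give

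$$0\le\langle u^k/t_1^k,\,x-y^k\rangle=\ell_v(x)-\ell_v(y^k)+o(1).$$

By (5), the right-hand side tends to $\ell_v(x)$. ∎

*Proof of Theorem 3.1.* For each unit vector $v\in K$ with $\ell_v\ge0$ on $\Delta$, fix a set $U_v$ as in Lemma 2.2(a). Let $U$ be the union of these relatively open subsets of $\Delta$. There is $\rho>0$ such that

$$\|x\|\,m(x)>1\quad\text{for all }x\in S_M\setminus U\text{ with }\|x\|>\rho.\tag{6}$$

Otherwise Lemma 3.1 would apply to a sequence outside $U$, and a subsequence would eventually lie in some $U_v$.

Let $a,b$ be as in the statement, and put

$$\Sigma=\{x\in\Delta:a-2\varepsilon\le f(x)\le b+2\varepsilon\},\qquad\omega(x)=\sqrt{1+\|x\|^2}.$$

For all small $\varepsilon\in(0,1)$ we have $b+2\varepsilon\le M$ and, by Lemma 2.3, $m(x)>\varepsilon$ whenever $x\in\Sigma$ and $\|x\|\le\rho$. Together with (6), this gives

$$\omega(x)\,m(x)>\varepsilon\quad\forall x\in\Sigma\setminus U.\tag{7}$$

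Let $V=\log\omega+(2/\varepsilon)f$. We construct a locally Lipschitz field $Y:\Sigma\to H$ such that

$$Y(x)\in T(x),\quad\|Y(x)\|\le4\omega(x),\quad\langle\nabla f(x),Y(x)\rangle\le0,\quad\langle\nabla V(x),Y(x)\rangle\le-1.\tag{8}$$

These conditions are convex in $Y(x)$. Using a locally Lipschitz partition of unity, it suffices to construct $Y$ near each $x^0\in\Sigma$.

If $x^0\in U$, choose $v$ with $x^0\in U_v$ and put $Y(x)=-4\omega(x)v$ on $U_v$. The first three conditions hold by the choice of $v$ and $U_v$. On $U_v$ we have $\langle x,v\rangle\ge\|x\|/2$ and $\|x\|\ge2$. Hence

$$\langle\nabla V(x),Y(x)\rangle\le-\frac{4\langle x,v\rangle}{\omega(x)}\le-\frac{2\|x\|}{\omega(x)}\le-1.$$

If $x^0\notin U$, then (1) and (7) provide $z\in\Delta$ and $\lambda>0$ such that $Y(x)=\lambda(z-x)$ satisfies

$$\|Y(x)\|<\omega(x),\qquad\langle\nabla f(x),Y(x)\rangle<-\varepsilon$$

at $x=x^0$. These inequalities persist near $x^0$. There $Y(x)\in T(x)$ and $\langle\nabla V(x),Y(x)\rangle\le1-2=-1$. This proves (8).

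Take a Lipschitz function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[a-\varepsilon,b+\varepsilon]$ and has compact support in $(a-2\varepsilon,b+2\varepsilon)$. The field $X=(\chi\circ f)Y$, extended by zero, is locally Lipschitz on $\Delta$. Let $P$ be the metric projection onto $\Delta$. Then $X\circ P$ is locally Lipschitz on $H$ and has at most linear growth, so it generates a continuous global flow $\varphi$. Along a trajectory $x(t)$,

$$\frac{d}{dt}\,\frac12\operatorname{dist}(x(t),\Delta)^2=\langle x(t)-Px(t),X(Px(t))\rangle\le0,$$

because $X(Px)\in T(Px)$. Thus trajectories starting in $\Delta$ stay there for $t\geq0$. The function $f$ is nonincreasing along them, and the points of $S_{a-2\varepsilon}$ are fixed.

Put $\theta(x)=\log\omega(x)+(2/\varepsilon)(b-a+2\varepsilon)$ and $\eta(s,x)=\varphi(s\theta(x),x)$. This is a descent deformation. Suppose that $x\in S_{b+\varepsilon}$ and $f(\eta(1,x))>a-\varepsilon$. Then $\chi\circ f=1$ along the trajectory up to time $\theta(x)$, and (8) gives

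$$\frac2\varepsilon(a-\varepsilon)<V(\eta(1,x))\le V(x)-\theta(x)\le\frac2\varepsilon(a-\varepsilon).$$

This is impossible, so $\eta(1,S_{b+\varepsilon})\subset S_{a-\varepsilon}$. Since $\eta$ preserves both $S_a$ and $S_b$, the map $\eta(1,\cdot):S_b\to S_a$ is a homotopy inverse of the inclusion. ∎

We now obtain a Frank-Wolfe type theorem for all minimax levels.

**Theorem 3.2**

*Let $q$ be a Legendre form and let $\Delta$ be asymptotically linear with respect to $K$. Then every minimax level $\beta$ of $f$ on $\Delta$ is a KKT value. If $\beta<M$, it is attained at a KKT point of norm at most $\rho(M)$.*

*Proof.* Let $\mathcal F$ and $\alpha$ be as in Definition 2.3, and let $M>\beta$. Suppose that no such KKT point exists. Apply Theorem 3.1 with $a=b=\beta$ and $2\varepsilon<\beta-\alpha$. Choose $A\in\mathcal F$ with $A\subset S_{\beta+\varepsilon}$. Then $\eta(1,A)$ belongs to $\mathcal F$ and lies in $S_{\beta-\varepsilon}$, contrary to the definition of $\beta$. ∎

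For the family of singletons, this recovers Theorem 1.3. For paths, it gives a multiplicity result and an existence criterion that does not assume a lower bound for $f$.

**Corollary 3.1**

*Under the hypotheses of Theorem 3.2, let $\bar x$ be a strict local minimizer of (QP). Then either $\bar x$ is the unique global solution, or there is a KKT point $x$ with $f(x)>f(\bar x)$. In particular, a problem with two strict local minimizers has a third KKT point.*

*Proof.* Suppose that $x'\in\Delta$, $x'\ne\bar x$ and $f(x')\le f(\bar x)$. Choose $0<r<\|x'-\bar x\|$ such that $\bar x$ is the only minimizer of $f$ on $\{x\in\Delta:\|x-\bar x\|\le r\}$. We claim that

$$\inf\{f(x):x\in\Delta,\ \|x-\bar x\|=r\}>f(\bar x).$$

Otherwise there is a weakly convergent sequence $x^k\in\Delta$ on this sphere with $f(x^k)\to f(\bar x)$. By weak lower semicontinuity, its weak limit is $\bar x$. Then $q(x^k)\to q(\bar x)$, so $x^k\to\bar x$, a contradiction.

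The paths in $\Delta$ from $\bar x$ to $x'$ therefore define a minimax level $\beta>f(\bar x)$, with $\alpha=f(\bar x)$. Theorem 3.2 applies. For the last assertion, take for $\bar x$ whichever of the two minimizers has the larger value (either one if the values agree). ∎

The next theorem is a converse in finite dimensions. Its proof uses a minimax family of noncompact sets.

**Theorem 3.3**

*For a nonempty closed convex set $\Delta\subset\mathbb R^n$, the following are equivalent:*

*(i) $\Delta$ is asymptotically linear;*

*(ii) for every nonempty compact convex set $B$ in a Euclidean space, every minimax level of every quadratic function on $\Delta\times B$ is a KKT value;*

*(iii) $\Delta$ is the sum of a compact convex set and a polyhedral convex cone.*

*In (ii), it suffices to consider $B\subset\mathbb R^{n+1}$ and functions bounded from below on $\Delta\times B$.*

*Proof.* (iii) ⇒ (i). This implication is familiar (cf. [7]). Write a sequence tending to infinity as a bounded sequence plus a sequence in the cone. The latter has the same limiting direction, so Remark 2.1 applies.

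(i) ⇒ (ii). The set $\Delta\times B$ is asymptotically linear, so Theorem 3.2 applies.

(ii) ⇒ (iii). Taking $B=\{0\}$ and the family of singletons shows that $\Delta$ is a Frank-Wolfe set. By Theorem 1.2, it remains to prove that $\Delta$ is the sum of a compact convex set and $0^+\Delta$. Suppose that it is not.

Let $L$ be the lineality space of $\Delta$, and put $\Delta_0=\Delta\cap L^\perp$. Then $\Delta=\Delta_0+L$, and the cone $0^+\Delta_0$ is pointed. Call an affine function *admissible* if it is constant along $L$ and its linear part is positive on $0^+\Delta_0\setminus\{0\}$. Such functions exist, and their sublevel sets in $\Delta_0$ are compact. Fix an admissible $\tau$ with $\min_\Delta\tau=0$.

We claim that for every $r>0$ there is an admissible $p$ with

$$p\ge0\ \text{ on }\Delta\cap\{\tau\le r\},\qquad\min_\Delta p<0.\tag{9}$$

Indeed, $C=\Delta_0\cap\{\tau\le r\}$ is compact and convex, so some $\hat x\in\Delta$ lies outside the closed convex set $C+0^+\Delta$. Separation gives a linear function $u$ with $u\ge0$ on $0^+\Delta$ and $u(\hat x)<\min_Cu$. For small $s>0$, the function $p=u+s\tau-\min_C(u+s\tau)$ is admissible and satisfies (9).

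Start with $r_1=1$. Given $r_k$, choose $p_k$ satisfying (9) for $r=r_k$. Then choose $r_{k+1}\ge r_k+1$ with $\tau<r_{k+1}$ on $\Delta\cap\{p_k\le0\}$. Thus, on $\Delta$, the function $p_k$ can be negative only where $r_k<\tau<r_{k+1}$. After multiplying the $p_k$ by positive constants, we may assume that their coefficients are bounded, and that the numbers $d_k=-\min_\Delta p_k\le1$ decrease to $0$. Put

$$h_k=\frac{d_k}{2r_k}(\tau-r_k).$$

Identify the affine functions on $\mathbb R^n$ with $\mathbb R^{n+1}$. Let $B$ be the closed convex hull of all the $p_k$ and $h_k$, which is compact. The function

$$F(x,w)=w(x),\qquad(x,w)\in\Delta\times B,$$

is quadratic and satisfies $F\ge-1$. If $(x,w)$ is a KKT point, then $w$ minimizes the linear function $F(x,\cdot)$ on $B$. Since $h_k(x)<0$ for large $k$, every KKT value is negative. We show that $0$ is nevertheless a minimax level.

Where $\tau(x)=r_k$, we have $p_j(x)\ge0$ and $h_j(x)\ge-d_k/2$ for every $j$. Therefore

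$$F(x,w)\ge-d_k/2\quad\text{whenever }\tau(x)=r_k.\tag{10}$$

Consider the nonempty sets

$$W_k=\{(x,w)\in\Delta\times B:\ r_k<\tau(x)<r_{k+1},\ F(x,w)\le-d_k\}.$$

By (10) for $k$ and $k+1$, every descent deformation maps $W_k$ into itself. Hence the family $\mathcal F$ of connected subsets of $\Delta\times B$ meeting every $W_k$ is invariant under descent deformations. Each member meets $\{\tau=r_k\}$ for all $k\ge2$, so by (10) the supremum of $F$ on it is at least $0$.

Finally, the set $\{F<0\}$ contains every $W_k$. Its projection to the connected set $\Delta$ is open and surjective and has convex fibres, so $\{F<0\}$ is connected. It therefore belongs to $\mathcal F$, and the level of $\mathcal F$ is $0$. This contradicts (ii). ∎

The first example shows that the usual compactness conditions can fail under the hypotheses of Theorem 3.1.

**Example 3.1**

Let

$$\Delta=\{x\in\mathbb R^3:\ x_1^2\le x_2\le1,\ x_3\ge1\},\qquad f(x)=x_2x_3-2x_1.$$

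The set $\Delta$ is the product of a compact set and a half-line, so it is asymptotically linear. At a KKT point, $(x_1,x_2)$ minimizes a linear function, which gives $(x_1,x_2)=(1/x_3,1/x_3^2)$. Then $\partial f/\partial x_3>0$, so $x_3=1$. The only KKT value is $-1$.

For $x^k=(1/k,1/k^2,k)$ we have $f(x^k)=-1/k$ and $\nabla f(x^k)=(-2,k,1/k^2)$. The vector $(2,-k,0)$ is an outer normal to $\Delta$ at $x^k$, so $m(x^k)\le1/k^2$. Thus $x^k$ is a Cerami sequence at the level $0$, which is not a KKT value.

The second example shows that Corollary 3.1 does not follow from the attainment of infima.

**Example 3.2**

Let $\delta=1/40$, and let $\Delta\subset\mathbb R^5$ be given by

$$0\le x_1\le\delta,\quad x_1^2\le x_2\le1,\quad x_3\ge1,\quad x_1\le x_3^{1/5}x_2^{4/5},\quad x_4^2\le x_5\le1.$$

This set is closed and convex. With $p=(x_1,x_2,x_4,x_5)$, it has the form $\{p\in D,\ x_3\ge g(p)\}$, where $D$ is compact and $g=\max\{1,x_1^5/x_2^4\}$, with $g=1$ when $x_2=0$. The function $g$ is finite and lower semicontinuous on $D$.

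We first check that $\Delta$ is a Frank-Wolfe set. A quadratic function has the form $\gamma x_3^2+x_3\lambda(p)+r(p)$, with $\lambda$ affine. If it is bounded from below on $\Delta$, then $\gamma\ge0$. If $\gamma>0$, it is coercive on $\Delta$. If $\gamma=0$, then $\lambda\ge0$ on $D$, and the lower semicontinuous function $g\lambda+r$ attains its minimum on $D$.

Now take

$$f(x)=x_2-x_1^2+x_3x_5-2x_4,$$

which satisfies $f\ge x_2-x_1^2-1/x_3\ge-1$ on $\Delta$. At a KKT point we have $x_4=1/x_3$, $x_5=1/x_3^2$ and $x_3=g(p)$, as in Example 3.1. Testing the KKT inequality with $z=(0,0,1,x_4,x_5)$ gives $x_2\le2x_1^2$. If $x_1=0$, the point is therefore $\bar x=(0,0,1,1,1)$.

If $x_1>0$, then $x_3=x_1^5/x_2^4\ge1/(16x_1^3)>1$. Consequently $(x_1,x_2)$ is a stationary point of

$$G(x_1,x_2)=x_2-x_1^2-x_2^4/x_1^5$$

under the constraints $x_2\ge x_1^2$ and $x_1\le\delta$. For $x_1^2\le x_2\le2x_1^2$ we have $\partial G/\partial x_2\ge1-32x_1>0$, so $x_2=x_1^2$. Since $G(x_1,x_1^2)=-x_1^3$, it follows that $x_1=\delta$. The point is $\hat x=(\delta,\delta^2,\delta^{-3},\delta^3,\delta^6)$.

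The point $\bar x$ is a global minimizer, since $f(\bar x)=-1$. Near $\hat x$ we have $f\ge G\ge-x_1^3\ge-\delta^3=f(\hat x)$, so $\hat x$ is a local minimizer. Both are strict, because a nearby point with the same value would be a further KKT point. Thus $f$ has two strict local minimizers on a Frank-Wolfe set, and no third KKT point.

## 4. Conclusion

For a Legendre form and a closed convex set that is asymptotically linear with respect to $K$, every finite minimax level of the quadratic objective is a KKT value, whether or not the objective is bounded from below (Theorems 3.1 and 3.2). In $\mathbb R^n$, the validity of this principle on all products with compact convex sets characterizes asymptotic linearity (Theorem 3.3). The Frank-Wolfe property alone does not suffice even for the mountain pass theorem (Example 3.2).

## References

[1] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

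[2] Z.-Q. Luo and S. Zhang, "On extensions of the Frank-Wolfe theorems," *Comput. Optim. Appl.*, vol. 13, pp. 87–110, 1999.

[3] J. H. Lee, X. Li and T. S. Pham, "An extension of the Frank–Wolfe theorem," arXiv:2612.08692, 2026.

[4] B. Kummer, "Globale Stabilität quadratischer Optimierungsprobleme," *Wiss. Z. Humboldt-Univ. Berlin, Math.-Nat. Reihe*, vol. 26, pp. 565–569, 1977.

[5] J. E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank and Wolfe theorem," in *Splitting Algorithms, Modern Operator Theory, and Applications*. Cham: Springer, 2019, pp. 309–329. Numbering as in arXiv:1805.03451.

[6] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*. New York: Springer, 2003.

[7] D. P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions," *Math. Program.*, vol. 110, pp. 287–314, 2007.

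[8] T. V. Nghi, "An Eaves type theorem for quadratic fractional programming problems and its applications," *J. Convex Anal.*, vol. 28, pp. 1073–1086, 2021.

[9] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. New York: Springer, 2000.

[10] V. V. Dong and N. N. Tam, "On the solution existence for nonconvex quadratic programming problems in Hilbert spaces," *Acta Math. Vietnam.*, vol. 43, pp. 155–174, 2018.

[11] V.-N. Tran, N.-T. Nguyen and C.-T. Le, "On minimization of quadratic functions over closed convex sets in Hilbert spaces," *HPU2 J. Sci. Nat. Sci. Tech.*, vol. 3, no. 3, pp. 70–79, 2024.

[12] A. Ambrosetti and P. H. Rabinowitz, "Dual variational methods in critical point theory and applications," *J. Funct. Anal.*, vol. 14, pp. 349–381, 1973.

[13] A. Szulkin, "Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 3, pp. 77–109, 1986.

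[14] M. Struwe, *Variational Methods*, 4th ed. Berlin: Springer, 2008.

[15] G. Cerami, "Un criterio di esistenza per i punti critici su varietà illimitate," *Istit. Lombardo Accad. Sci. Lett. Rend. A*, vol. 112, pp. 332–336, 1978.

[16] P. Bartolo, V. Benci and D. Fortunato, "Abstract critical point theorems and applications to some nonlinear problems with 'strong' resonance at infinity," *Nonlinear Anal.*, vol. 7, pp. 981–1012, 1983.

[17] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.*, vol. 2, pp. 43–54, 1992.

[18] M. Schechter, "A bounded mountain pass lemma without the (PS) condition and applications," *Trans. Amer. Math. Soc.*, vol. 331, pp. 681–703, 1992.

[19] S. T. Dinh and T. S. Pham, "The mountain pass theorem in terms of tangencies," arXiv:2105.07138, 2021.

[20] M. R. Hestenes, "Applications of the theory of quadratic forms in Hilbert space to the calculus of variations," *Pacific J. Math.*, vol. 1, pp. 525–581, 1951.
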